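# The Frobenius acceleration parameter and the smallest disc containing the spectrum of a normal monotone system

Claude

*Autonomous unpublished manuscript*

**Abstract:** Abdullahi et al. obtain an acceleration parameter for monotone equations by projecting the Broyden update onto the multiples of the identity in the Frobenius norm. We ask which number this parameter approximates in the long run. We study the unit-step iteration, without line search or projection, for strongly monotone linear systems with a normal matrix of order $n$. The starting point is generic, and the initial parameter lies in the range of the secant quotients. In the basic scheme, the parameter tracks the centre of the smallest disc containing the spectrum, which is the best scalar approximation in the spectral norm. The long-run mean-square error is $O(1/n)$, with a constant depending only on the convex hull of the spectrum, and this order is attained. A modified centre plays the same role for an explicit range of Picard-Mann corrections and secant shifts. The eigenvalues on the boundary circle determine a threshold. Below it the parameter converges for large $n$, and above it the parameter almost never converges. We also give a local extension to nonlinear equations and show that normality cannot be dropped.

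**Keywords:** acceleration parameter; Frobenius norm; Picard-Mann; Barzilai-Borwein method; normal matrix; smallest enclosing disc

**Mathematics Subject Classification:** 65F10, 65H10, 65K05, 90C53

## 1. Introduction

Large systems of monotone equations

$$E(x)=0,\qquad x\in\mathbb R^n,\tag{1.1}$$

are often solved by replacing the Jacobian with a scalar matrix $\phi_kI$. The best-known choice of $\phi_k$ is the secant quotient of Barzilai and Borwein (BB) [1]. Recently, Abdullahi et al. [2] chose $\phi_k$ by a Frobenius-norm fit to the Broyden update and multiplied the resulting direction by a Picard-Mann factor. Their parameter is a moving average of shifted BB quotients with weight $1/n$. It is intended to represent the Jacobian over all directions, but the analysis in [2] uses only bounds on it.

For symmetric positive definite systems with extreme eigenvalues $\mu$ and $L$, much is known about the long-run behaviour of step-lengths. Akaike [3] proved that steepest descent ends in a zigzag between the extreme eigenspaces. Dai and Yang [4] found a step-length that tends to $2/(\mu+L)$, and Wang et al. [5] obtained the same limit from running curvature estimates. For the BB method, Raydan [6] proved convergence and Dai and Liao [7] proved R-linear convergence. More recently, Li et al. [8] ruled out superlinear convergence on an open set of problems. Yang and Yuan [9, 10] determined the sharp worst-case factor and constructed a Lyapunov function. In addition, Chu et al. [11] analysed a safeguarded hypergradient method for convex minimization, whose step-length responds to the same inner product of consecutive residuals as the rule in [2].

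However, the Jacobian of a monotone equation need not be symmetric. Dai et al. [12] analysed the BB method for unsymmetric systems in two variables. We know of no earlier work that identifies the limit of a scalar secant parameter for complex spectra in arbitrary dimension, or the limit of the parameter of [2] even for symmetric matrices.

We study this question for the unit-step iteration. Except in the last item below, the system is linear, strongly monotone and normal, and the parameters and initial data satisfy Assumption 3.1. The contributions are as follows:

- The reciprocal step-length tracks an explicit centre $c$ with long-run mean-square error $O(1/n)$. The constant depends only on the parameters and the convex hull of the spectrum, and the order is sharp (Theorem 3.6 and Proposition 4.3). Without correction and shift, $c$ is the centre of the smallest disc containing the spectrum.
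- Let $\omega$ be the Picard-Mann factor and $\chi$ the geometric quantity (2.4). The parameter converges when $2\chi<\omega$ and $n\ge C(\omega-2\chi)^{-3}$, with $C$ absolute. It fails to converge for almost all initial data when $2\chi>\omega$ (Theorem 3.9).
- Let $R$ be the largest distance from $c$ to an eigenvalue. For fixed parameters, a fixed convex hull and large $n$, the iterates converge if $R<c$ and diverge if $R>c$ (Theorem 3.10).
- For a non-normal matrix, the parameter can lock onto a different value (Proposition 4.4). Under a nondegeneracy condition, the convergence result extends locally to nonlinear equations whose Jacobian at the solution is normal (Theorem 5.1).

Section 2 describes the iteration and its centre. Section 3 contains the convergence analysis, Section 4 gives examples, and Section 5 treats nonlinear equations. Section 6 discusses limitations.

## 2. Motivation and algorithm description

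Let $g_k=E(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k+\gamma s_k$, where $\gamma\ge0$ is a shift. The multiple of the identity nearest to a matrix $B$ in the Frobenius norm is $(\operatorname{tr}B/n)I$. Applying this to the Broyden update of $\phi_kI$ gives the rule of [2, Eq. (2.14)]:

$$\phi_{k+1}=\Big(1-\frac1n\Big)\phi_k+\frac1n\,\frac{s_k^\top y_k}{s_k^\top s_k}.\tag{2.1}$$

The direction in [2] is $-\omega\phi_k^{-1}g_k$, where $\omega=1+\bar\gamma$ and $\bar\gamma$ is the Picard-Mann correction. To isolate the effect of (2.1), we keep $\bar\gamma$ constant and take unit steps along this direction.

**Algorithm 1:** Unit-step iteration with the Frobenius parameter.

**Input.** $x_0\in\mathbb R^n$, $\phi_0>0$, $\bar\gamma\ge0$ and $\gamma\ge0$. Set $k=0$.

**Step A.** If $g_k=0$, stop. Otherwise, set $x_{k+1}=x_k-\omega\phi_k^{-1}g_k$.

**Step B.** Compute $\phi_{k+1}$ from (2.1), increase $k$ by one, and return to Step A.

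We call the case $\bar\gamma=\gamma=0$ the *basic scheme*.

### 2.1. The centre and the contact eigenvalues

Let $E(x)=A(x-\bar x)$, where $A$ is real, normal and not a multiple of $I$. If the directions $s_k$ were isotropic, the expected value of $\phi_k-\gamma$ would tend to $\operatorname{tr}A/n$. However, the iteration amplifies the components whose eigenvalues are farthest from $\phi_k/\omega$, and these components then dominate the secant quotient. This suggests the definitions

$$c=\operatorname*{argmin}_{t\in\mathbb R}\big\{\|A-tI\|_2^2+\bar\gamma t^2-2\gamma t\big\},\qquad R=\|A-cI\|_2.\tag{2.2}$$

Here $\|A-tI\|_2=\max_\lambda|\lambda-t|$, where $\lambda$ runs over the eigenvalues. In the basic scheme, $c$ and $R$ are therefore the centre and radius of the smallest disc containing the spectrum.

We call $\lambda$ a *contact eigenvalue* if $|\lambda-c|=R$. The optimality condition for the strictly convex problem (2.2) is

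$$\omega c-\gamma\in\operatorname{conv}\{\operatorname{Re}\lambda:\ \lambda\text{ is a contact eigenvalue}\}.\tag{2.3}$$

Consider the contact eigenvalues with $\operatorname{Im}\lambda\ge0$. Let $\lambda_1$ be the one with the largest real part at most $\omega c-\gamma$, and $\lambda_2$ the one with the smallest real part at least $\omega c-\gamma$. Define

$$\chi=\frac{(\omega c-\gamma-\operatorname{Re}\lambda_1)(\operatorname{Re}\lambda_2-\omega c+\gamma)}{R^2}.\tag{2.4}$$

Note that $\chi=0$ exactly when $\lambda_1=\lambda_2$.

## 3. Analysis of convergence

Let $\mu$ and $L$ be the extreme eigenvalues of $(A+A^\top)/2$. For normal $A$, they are the extreme real parts of the eigenvalues of $A$.

**Assumption 3.1.** *The following conditions hold throughout this section.*

*(R1) $E(x)=A(x-\bar x)$, where $A$ is real and normal and $0<\mu<L$.*

*(R2) $0\le\bar\gamma<1$ and $\bar\gamma\mu\le\gamma\le\bar\gamma L$.*

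*(R3) $\mu<\phi_0-\gamma<L$, and for $i=1,2$ the vector $g_0$ has a nonzero component in the real invariant subspace belonging to $\{\lambda_i,\bar\lambda_i\}$.*

The basic scheme satisfies (R2), and almost every $x_0$ satisfies the second condition in (R3).

Following Akaike [3], we represent the residual by a probability vector. Let $\Lambda$ be the set of numbers $\zeta=(\lambda-c)/R$, where $\lambda$ is an eigenvalue with $\operatorname{Im}\lambda\ge0$. Thus $|\zeta|\le1$. Let $p_k(\zeta)$ be the fraction of $\|g_k\|^2$ carried by the invariant subspace of $\{\lambda,\bar\lambda\}$. Let $\zeta_i$ correspond to $\lambda_i$, and put

$$a_i=\operatorname{Re}\zeta_i,\qquad m=\frac{\bar\gamma c-\gamma}R,\qquad \tau=\frac1n,\qquad h=\frac\tau\omega,\qquad b_k=\frac{\phi_k/\omega-c}R.$$

We also use the quantities

$$r_k=\sum_\zeta p_k(\zeta)\operatorname{Re}\zeta,\qquad \sigma_k^2=\sum_\zeta p_k(\zeta)(\operatorname{Re}\zeta-r_k)^2,\qquad \delta_k=\sum_\zeta p_k(\zeta)(1-|\zeta|^2),$$

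$$z_k=m+\omega b_k=\frac{\phi_k-\gamma-c}{R},\qquad v_k=r_k-z_k,\qquad S_k=\sum_\zeta p_k(\zeta)|\zeta-b_k|^2.$$

The invariant subspaces are orthogonal. On each of them, $A-tI$ is $|\lambda-t|$ times an isometry and $g^\top Ag=\operatorname{Re}\lambda\,\|g\|^2$. Hence Algorithm 1 becomes

$$p_{k+1}(\zeta)=\frac{p_k(\zeta)|\zeta-b_k|^2}{S_k},\qquad b_{k+1}=b_k+hv_k,\qquad \frac{\|g_{k+1}\|}{\|g_k\|}=\frac{R\sqrt{S_k}}{c+Rb_k}.\tag{3.1}$$

The second equation is equivalent to $z_{k+1}=(1-\tau)z_k+\tau r_k$. We denote the map $(p_k,b_k)\mapsto(p_{k+1},b_{k+1})$ by $\mathcal T$.

We write $\Delta f=f_{k+1}-f_k$ and omit the index $k$ when convenient. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. Primed constants may depend on the problem and the orbit.

**Remark 3.2.** *The following facts will be used repeatedly.*

(a) Since $[\mu,L]\subset[c-R,c+R]$, (R2) gives $|m|\le\bar\gamma$. By (R3), $|z_k|<1$ for all $k$. Hence $|v_k|\le2$ and

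$$b_k\in\mathcal I:=\{b:|m+\omega b|<1\}\subset(-1,1).$$

In particular, $p_k(\zeta_1)$ and $p_k(\zeta_2)$ stay positive, and the algorithm never stops.

(b) By (2.3), there are weights $w_1,w_2\ge0$ with $w_1+w_2=1$ and $w_1a_1+w_2a_2=m$. Then

$$\chi=(m-a_1)(a_2-m)=\sum_iw_ia_i^2-m^2\le1-m^2.$$

Therefore $\omega-\chi\ge\bar\gamma$. Moreover, $\omega=\chi$ occurs only in the basic scheme with $a_1=-1$ and $a_2=1$.

(c) Let $Q(a,b)=1-2ab+b^2$. For $|a|\le1$, we have $(1-|b|)^2\le Q(a,b)\le(1+|b|)^2$. Also,

$$|\zeta-b|^2=Q(\operatorname{Re}\zeta,b)-(1-|\zeta|^2),\qquad S=Q(r,b)-\delta.\tag{3.2}$$

(d) The variance satisfies

$$\sigma^2=(r-a_1)(a_2-r)-\sum_\zeta p(\zeta)(\operatorname{Re}\zeta-a_1)(a_2-\operatorname{Re}\zeta).\tag{3.3}$$

For $b\in\mathcal I$, define

$$q(b)=Q(m+\omega b,b)=1-2mb-(2\omega-1)b^2,$$

$$G(b)=\log q(b)-\sum_iw_i\log Q(a_i,b),\qquad H(b)=\int_0^b\frac{2t}{q(t)}\,dt.$$

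Our main tool is the nonnegative energy

$$V_k=-\sum_iw_i\log p_k(\zeta_i)+\frac{H(b_k)}h.\tag{3.4}$$

Its first term is the entropy function familiar from replicator dynamics [13]. Yang and Yuan [9, 10] use a function of this form, with different weights, for the symmetric BB method. The second term accounts for the averaging in (2.1).

**Lemma 3.3.** *For $b\in\mathcal I$, we have $G(b)\le-(\omega-\chi)b^2/32$. If in addition $|b|\le1/2$, then $G(b)=-2(\omega-\chi)b^2+O(|b|^3)$.*

*Proof.* The second statement follows from Taylor's formula and Remark 3.2(b). For the first, note that

$$\partial_a^2\log Q(a,b)=-\frac{4b^2}{Q(a,b)^2}\le-\frac{b^2}4\qquad(|a|\le1,\ |b|<1).\tag{3.5}$$

Comparison with the chord between $a=-1$ and $a=1$ gives

$$\log Q(a,b)\ge(1+a)\log(1-b)+(1-a)\log(1+b)+\frac{b^2}8(1-a^2).$$

Hence $G(b)\le G_1(b)-(1-m^2-\chi)b^2/8$, where

$$G_1(b)=\log q(b)-(1+m)\log(1-b)-(1-m)\log(1+b).$$

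We have $G_1(0)=0$, and differentiation gives

$$G_1'(b)=-\frac{4b\,[\bar\gamma+m(m+\omega b)]}{q(b)(1-b^2)}.$$

The bracket is nonnegative on $\mathcal I$, because $|m|\le\bar\gamma$. For $|b|\le1/4$, it is at least $(\bar\gamma+m^2)/2$, and the denominator is at most $2$. Integrating from $0$, we obtain

$$G_1(b)\le-\tfrac12(\bar\gamma+m^2)\min\{b^2,\tfrac1{16}\}\le-\tfrac1{32}(\bar\gamma+m^2)b^2.$$

The nonnegative numbers $\bar\gamma+m^2$ and $1-m^2-\chi$ add up to $\omega-\chi$, which completes the proof. ∎

Along an orbit, put $X=-2bv/q(b)$ and $Y=\delta/Q(r,b)$. Since $Q(r,b)=q(b)-2bv$, we have

$$S=q(b)(1+X)(1-Y),\qquad X>-1,\qquad \delta/4\le Y<1.\tag{3.6}$$

**Lemma 3.4.** *Let $n\ge128$. Then $\Delta V=G(b)+\log(1-Y)+T$, where*

$$T\le-\tfrac18\min\{1,X^2\}+256hv^2.\tag{3.7}$$

*If $|b|\le1/2$, then also*

$$T=\log(1+X)-X+\big(1+O(|b|+h)\big)hv^2.\tag{3.8}$$

*Proof.* By (3.1) and (3.6), the identity holds with

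$$T=\log(1+X)+\frac{H(b+hv)-H(b)}h.$$

Write $q=q(b)$ and $b(t)=b+thv$ for $0\le t\le1$. Then $b(t)=(1-t\tau)b+t\tau(r-m)/\omega$, and $(r-m)/\omega\in\overline{\mathcal I}$. The function $q(\cdot)$ is concave and nonnegative on $\overline{\mathcal I}$, so $q(b(t))\ge q/2$. Moreover,

$$H''(b)=\frac{2(1+(2\omega-1)b^2)}{q(b)^2}\le\frac8{q(b)^2},$$

and $q\ge1/4$ when $|b|\le1/2$. Taylor's formula now gives (3.8) and, for every $b\in\mathcal I$,

$$T\le\log(1+X)-X+\frac{16hv^2}{q^2}\le-\frac14\min\{1,X^2\}+\frac{16hv^2}{q^2}.\tag{3.9}$$

Case (i): $|b|\le1/2$. Since $q\ge1/4$, (3.9) implies (3.7).

Case (ii): $|b|>1/2$ and $X\le1$. Here $|v|/q\le|X|\le1$ and $16h\le1/8$, so (3.9) gives $T\le-X^2/8$.

Case (iii): $|b|>1/2$ and $X>1$. Here $b(t)/b\ge1-4h\ge31/32$. Since $|q'|\le8$ and $|v|\le qX$, we also have $q(b(t))\le q(1+tX/16)$. Therefore,

$$\frac{H(b+hv)-H(b)}h=\int_0^1\frac{2b(t)v}{q(b(t))}\,dt\le-\frac{31}2\log\Big(1+\frac X{16}\Big).$$

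The function $\log(1+X)-\frac{31}2\log(1+X/16)$ decreases on $[1,\infty)$ and is below $-1/8$ at $X=1$. Hence (3.7) holds. ∎

For the next lemma, define

$$\varepsilon=h^{1/3},\qquad \psi(b)=\max\{-\varepsilon,\min\{b,\varepsilon\}\},\qquad \mathcal E=\varepsilon(b^2+\delta+hv^2).$$

**Lemma 3.5.** *Along every orbit,*

$$|S\Delta r+2b\sigma^2|\le2\delta,\qquad \Delta r=-2b\sigma^2+O(b^2+\delta).\tag{3.10}$$

*If $n\ge128$, then also*

$$\Delta(\psi(b)v)=hv^2-2b\psi(b)\sigma^2+O(\mathcal E).\tag{3.11}$$

*Proof.* By (3.1) and (3.2),

$$S\Delta r=-2b\sigma^2-\sum_\zeta p(\zeta)(\operatorname{Re}\zeta-r)(1-|\zeta|^2),$$

which gives the first estimate. If $|b|\le1/2$ and $\delta\le1/8$, then $S\ge1/8$ and $S=1+O(|b|+\delta)$, which gives the second. Otherwise, the second estimate holds because $|\Delta r+2b\sigma^2|\le4$.

Next, $\Delta v=\Delta r-\tau v$ and $\Delta\psi=\theta hv$ for some $\theta\in[0,1]$. Consequently,

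$$\Delta(\psi v)=\psi\Delta v+v\Delta\psi+\Delta v\,\Delta\psi=-2b\psi\sigma^2+\theta hv^2+O\big(\varepsilon(b^2+\delta)+h|bv|+h^2v^2\big).$$

The error is $O(\mathcal E)$, because $h|bv|\le\sqrt h\,(b^2+hv^2)$. If $|b|\le\varepsilon/2$, then $\theta=1$. Otherwise, $(1-\theta)hv^2\le4\varepsilon^3\le16\varepsilon b^2$. This proves (3.11). ∎

If $\omega>\chi$, put $\vartheta=\omega-\chi$. If $\omega=\chi$, then $\pm1$ are the only points of $\Lambda$ on the unit circle. In that case, let $\vartheta$ be the largest number in $(0,1]$ such that

$$1-|\zeta|^2\ge\vartheta\big(1-(\operatorname{Re}\zeta)^2\big)\qquad\text{for all }\zeta\in\Lambda.$$

In both cases, $\vartheta$ depends only on $\bar\gamma$, $\gamma$ and the convex hull of the spectrum. We always have $\vartheta\ge\bar\gamma$, and $\vartheta=1$ for the basic scheme with a symmetric matrix.

**Theorem 3.6.** *Assume (R1)–(R3) and $n\ge128$. Then, for every $K\ge1$,*

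$$\frac1K\sum_{k<K}\Big(\frac{\phi_k}\omega-c\Big)^2\le\frac{CR^2}\vartheta\Big(\frac1n+\frac{1+V_0}K\Big).\tag{3.12}$$

*Proof.* Put $F=\min\{1,X^2\}+Y$. Lemmas 3.3 and 3.4, together with $V_K\ge0$, give

$$\frac{\omega-\chi}{32}\sum_{k<K}b_k^2+\frac18\sum_{k<K}F_k\le V_0+1024hK.\tag{3.13}$$

This proves the theorem when $\omega>\chi$.

Suppose that $\omega=\chi$, so that $\omega=1$, $m=0$, $q=1-b^2$ and $r=b+v$. We claim that

$$2b^2+b\,\Delta r\le64F/\vartheta.\tag{3.14}$$

The left side is at most $4$, so we may assume $F<1/16$. Then (3.6) gives $S\ge q/2$ and $\delta/S\le2Y$. By the definition of $\vartheta$,

$$\sigma^2\ge1-r^2-\delta/\vartheta=Q(r,b)-v^2-\delta/\vartheta\ge S-v^2-\delta/\vartheta.$$

The first estimate in (3.10) now yields

$$b\,\Delta r\le-2b^2+\frac{2b^2v^2}S+\frac{4\delta}{\vartheta S}\le-2b^2+X^2+\frac{8Y}\vartheta,$$

which proves (3.14). Since $|\Delta b|\le2h$, summation by parts gives $\sum_{k<K}b_k\Delta r_k\ge-2-2hK$. Summing (3.14) and using (3.13), we obtain (3.12). ∎

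We now determine when the parameter itself converges. The next lemma identifies the only possible limit, by a dominance argument of the kind used in [5].

**Lemma 3.7.** *If $b_k$ converges, then $b_k\to0$, $r_k\to m$, and $\delta_k\to0$ geometrically.*

*Proof.* Let $b_k\to\beta$. Then $v_k\to0$, so $r_k\to m+\omega\beta$. Suppose $\beta>0$. By (3.2), $p_k(\zeta)/p_k(\zeta_1)\to0$ whenever $\operatorname{Re}\zeta>a_1$. Thus $\lim r_k\le a_1\le m$, a contradiction. The case $\beta<0$ is excluded in the same way, using $\zeta_2$. Finally, since $b_k\to0$, the ratio $p_k(\zeta)/p_k(\zeta_1)$ decays geometrically whenever $|\zeta|<1$. ∎

**Lemma 3.8.** *If $\sum_kb_k^2=\infty$, then $p_k(\zeta)\to0$ for every $\zeta\in\Lambda$ with $\operatorname{Re}\zeta\notin[a_1,a_2]$.*

*Proof.* By reflection, it suffices to consider $\zeta_3\in\Lambda$ with $a_3=\operatorname{Re}\zeta_3>a_2$. Then $-1<m\le a_2<1$. Put $u_k(\zeta)=p_k(\zeta)/p_k(\zeta_2)$ and $\Gamma=4/(1-a_2^2)$. By (3.2),

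$$u_{k+1}(\zeta)\le\frac{Q(\operatorname{Re}\zeta,b_k)}{Q(a_2,b_k)}\,u_k(\zeta)\le\Gamma u_k(\zeta).\tag{3.15}$$

If $\operatorname{Re}\zeta<a_2$, write $a_2=\theta\operatorname{Re}\zeta+(1-\theta)a_3$ with $0<\theta<1$. By (3.5), step $k$ multiplies $u_k(\zeta)^\theta u_k(\zeta_3)^{1-\theta}$ by at most $\exp(-c'b_k^2)$, where $c'>0$. Hence

$$u_k(\zeta)^\theta u_k(\zeta_3)^{1-\theta}\to0.\tag{3.16}$$

Fix $t>0$, and suppose that $\mathcal K=\{k:u_k(\zeta_3)\ge t\}$ is infinite. All limits in this paragraph are taken along $\mathcal K$. For fixed $j\ge1$, (3.15) gives $u_{k-j}(\zeta_3)\ge t\Gamma^{-j}$. By (3.16), the mass of $p_{k-j}$ on $\{\operatorname{Re}\zeta<a_2\}$ tends to zero. Thus $\liminf r_{k-j}\ge a_2$. For $j=1$, this inequality is strict. Indeed, $u_k(\zeta)$ is nonincreasing when $\operatorname{Re}\zeta=a_2$, so the mass of $p_{k-1}$ on that line is at most

$$C'p_{k-1}(\zeta_2)\le C'\Gamma t^{-1}p_{k-1}(\zeta_3).$$

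The mass on $\{\operatorname{Re}\zeta>a_2\}$ therefore stays away from zero. Since

$$z_k=(1-\tau)^kz_0+\tau\sum_{j=1}^k(1-\tau)^{j-1}r_{k-j},$$

Fatou's lemma gives $\liminf z_k>a_2\ge m$.

Consequently, there is $\beta>0$ such that $b_k\ge\beta$ for all large $k\in\mathcal K$. For these $k$, (3.15) gives

$$u_{k+1}(\zeta_3)\le\big(1-(a_3-a_2)\beta/2\big)u_k(\zeta_3).$$

So, eventually, $u_k(\zeta_3)$ contracts by a fixed factor whenever it is at least $t$, and otherwise it grows by a factor of at most $\Gamma$. Hence $\limsup_{k\to\infty}u_k(\zeta_3)\le\Gamma t$. This also holds when $\mathcal K$ is finite. Since $t$ is arbitrary, the lemma follows. ∎

**Theorem 3.9.** *Assume (R1) and (R2). There is an absolute constant $C_0$ with the following properties.*

*(i) Suppose that $\chi=0$, or that $2\chi<\omega$ and $n\ge C_0(\omega-2\chi)^{-3}$. Then $\phi_k\to\omega c$ for all initial data satisfying (R3).*

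*(ii) Suppose that $2\chi>\omega$. Then $\phi_k$ does not converge for almost every $(x_0,\phi_0)$ satisfying (R3).*

*Proof.* (i) If $\sum b_k^2<\infty$, there is nothing to prove. We therefore assume $\sum b_k^2=\infty$, so that Lemma 3.8 applies. If $\chi=0$, then $a_1=a_2=m$. Hence $r_k\to m$, $z_k\to m$ and $b_k\to0$.

In the remaining case, put $\eta=\omega-2\chi\in(0,2)$. By choosing $C_0$ large, we make $\varepsilon/\eta$ smaller than any prescribed absolute constant. As is usual for damped oscillators, we add a cross term to the energy. This will lead to a contradiction.

First, we claim that

$$\Delta V\le hv^2-2\chi b\psi(b)-\frac\eta{32}b^2-\frac\delta4+C\mathcal E.\tag{3.17}$$

Note that $\omega-\chi=\chi+\eta$, that $0\le b\psi(b)\le b^2$, and that $\log(1-Y)\le-\delta/4$. For $|b|\le64\varepsilon$, (3.17) follows from (3.8) and the expansion in Lemma 3.3. For $|b|>64\varepsilon$, Lemma 3.3 gives

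$$G(b)\le-2\chi\varepsilon|b|-\eta b^2/32,$$

and (3.7) gives $T\le1024\varepsilon^3\le\varepsilon b^2$. So (3.17) holds in both cases.

Next, put $\alpha=a_1+a_2-2m$. By (3.3) and Lemma 3.8, for all large $k$,

$$\sigma^2\le(r-a_1)(a_2-r)+\varepsilon\le\chi+\alpha(r-m)+\varepsilon\le\chi+\alpha v+C|b|+\varepsilon.$$

Let $\Psi(b)=\int_0^bt\psi(t)\,dt$. Its derivative is $2\varepsilon$-Lipschitz, so $\Delta\Psi/h=b\psi(b)v+O(\varepsilon hv^2)$. By (3.11), the bounded sequence

$$U_k=\psi(b_k)v_k+2\alpha\Psi(b_k)/h$$

therefore satisfies, for all large $k$,

$$\Delta U\ge hv^2-2\chi b\psi(b)-C\mathcal E.\tag{3.18}$$

Set $W=V-(1+\eta/128)U$. From (3.17), (3.18) and $\chi\le1$, we obtain

$$\Delta W\le-\frac\eta{64}b^2-\frac\eta{128}hv^2-\frac\delta4+C\mathcal E\le-\frac\eta{256}b^2$$

for all large $k$. Since $W$ is bounded below, this contradicts $\sum b_k^2=\infty$.

(ii) Suppose that $\phi_k$ converges. We first show that $p_k$ converges as well. By Lemma 3.7, $b_k\to0$, $v_k\to0$, and $\delta_k\to0$ geometrically. No point of $\Lambda$ on the unit circle has real part in $(a_1,a_2)$. Hence (3.3) gives $\liminf\sigma_k^2\ge\chi$. By (3.1),

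$$\|p_{k+1}-p_k\|_1=O(|b_k|+\delta_k),\tag{3.19}$$

so $\Delta\sigma^2\to0$. By (3.10),

$$\binom{b_{k+1}}{v_{k+1}}=M(\sigma_k^2)\binom{b_k}{v_k}+O(b_k^2+\delta_k),\qquad M(s)=\begin{pmatrix}1&h\\-2s&1-\tau\end{pmatrix}.\tag{3.20}$$

The quadratic form $N_s(b,v)=2sb^2+\tau bv+hv^2$ is positive definite for $s\ge\omega/2$. A direct calculation gives

$$N_s\circ M(s)=\det M(s)\,N_s,\qquad \det M(s)=1+h(2s-\omega).$$

Put $\nu_k=N_{\sigma_k^2}(b_k,v_k)^{1/2}$ for large $k$. We have $\liminf\det M(\sigma_k^2)>1$, $\Delta\sigma^2\to0$ and $b_k^2=o(\nu_k)$. Therefore $\nu_{k+1}\ge\nu_k-C'\delta_k$ for large $k$. Since $\nu_k\to0$, it follows that $\nu_k\le C'\sum_{j\ge k}\delta_j$. Thus $b_k$ decays geometrically. By (3.19), $(p_k,b_k)$ converges to a fixed point of $\mathcal T$ with $b=\delta=0$, $r=m$ and $\sigma^2\ge\chi$.

At such a point, $b$ and $v$ are independent affine functions on the invariant face $\{\delta=0\}$. By (3.20), the eigenvalues of $M(\sigma^2)$ are eigenvalues of $D\mathcal T$. One of them has modulus greater than one, because $\det M(\sigma^2)>1$.

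We use the following form of the centre-stable manifold theorem, which does not require invertibility [14, Section 5]. If the derivative of a $C^1$ map at a fixed point has an eigenvalue of modulus greater than one, then the points whose forward orbits stay in a small neighbourhood of the fixed point lie on a Lipschitz graph of positive codimension. Countably many such neighbourhoods cover our fixed points. Hence every orbit on which $\phi_k$ converges enters one fixed null set.

It remains to show that preimages of null sets under $\mathcal T$ are null. Since $\mathcal T$ is rational, it suffices that its Jacobian determinant is not identically zero. In the coordinates $\log(p(\zeta)/p(\zeta_1))$ and $b$, this determinant is

$$1-\tau-h\sum_\zeta p(\zeta)(\operatorname{Re}\zeta-r)\,\partial_b\log|\zeta-b|^2.$$

For fixed $b\notin\Lambda$, it tends to $1-\tau>0$ as $p$ approaches a vertex of the simplex. Finally, null sets also have null preimages under $(x_0,\phi_0)\mapsto(p_0,b_0)$, because a standard Gaussian $g_0$ gives a Dirichlet-distributed $p_0$. ∎

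### 3.1. Convergence rate

Let $\epsilon_n=(C/(\vartheta n))^{1/2}$, where $C$ is the constant in (3.12).

**Theorem 3.10.** *Assume (R1)–(R3). Under the conditions of Theorem 3.9(i), $\|g_{k+1}\|/\|g_k\|\to R/c$. In general, for $n\ge128$,*

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\frac Rc\exp\Big[\Big(1+\frac R\mu\Big)\epsilon_n\Big].$$

*If in addition $R>c$, then $\operatorname{Im}\lambda_1>0$ and*

$$\liminf_{k\to\infty}\|g_k\|^{1/k}\ge\frac Rc\exp\Big[-\Big(\frac R{\operatorname{Im}\lambda_1}+\frac R\mu\Big)\epsilon_n\Big].$$

*Consequently, for fixed $\bar\gamma$, $\gamma$ and convex hull of the spectrum, and all sufficiently large $n$, the iterates converge R-linearly if $R<c$ and are unbounded if $R>c$.*

*Proof.* The first statement follows from (3.1) and Lemma 3.7.

Put $t_k=\phi_k/\omega=c+Rb_k$. By (R2), (R3) and (2.3), both $t_k$ and $c$ are at least $(\mu+\gamma)/\omega\ge\mu$. Hence $|\log(t_k/c)|\le R|b_k|/\mu$. Theorem 3.6 and the Cauchy-Schwarz inequality give

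$$\limsup_{K\to\infty}\frac1K\sum_{k<K}|b_k|\le\epsilon_n.$$

The upper bound now follows from (3.1) and $\sqrt{S_k}\le1+|b_k|$.

If $R>c$, then $c-R<0$ is not an eigenvalue. Also $a_1\le m<1$, so $\lambda_1$ is not real. Step $k$ multiplies the norm of the corresponding component of $g_k$ by $|\lambda_1-t_k|/t_k$. The function $t\mapsto\log|\lambda_1-t|$ is Lipschitz with constant $1/\operatorname{Im}\lambda_1$ and equals $\log R$ at $t=c$. This gives the lower bound. ∎

## 4. Examples and sharpness

We first give two examples, in both of which (R3) is assumed.

**Example 4.1.** Apply the basic scheme to a normal matrix whose distinct eigenvalues are $9\pm12i$ and $27$. Then $c=14$, $R=13$ and $\chi=5/13<1/2$. For all large $n$, we obtain $\phi_k\to14$, and the residual ratio tends to $13/14$, whatever the multiplicities. In contrast, the Frobenius-optimal scalar $\operatorname{tr}A/n$ can be arbitrarily close to $9$ or to $27$. A constant parameter close to $9$ would give divergence, with a factor close to $4/3$.

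**Example 4.2.** Let $A$ be symmetric and let (R1) and (R2) hold. Then $c=(\mu+L)/2$ satisfies (2.3) for every admissible pair $(\bar\gamma,\gamma)$, and $\chi=1-m^2$. Whenever Theorem 3.9(i) applies,

$$\frac\omega{\phi_k}\to\frac2{\mu+L},\qquad \frac{\|g_{k+1}\|}{\|g_k\|}\to\frac{L-\mu}{L+\mu}.$$

Thus the acceleration parameter cancels the Picard-Mann factor in the limit. That factor does, however, decide whether the limit exists. As $L\to\infty$ with $\mu$, $\gamma$ and $\bar\gamma$ fixed, we have $m\to\bar\gamma$, and the condition $2\chi<\omega$ becomes $\bar\gamma>1/2$.

The next result shows that the order $1/n$ in Theorem 3.6 cannot be improved.

**Proposition 4.3.** *Apply the basic scheme to a symmetric positive definite matrix with exactly two distinct eigenvalues. Assume (R3) and $\phi_0\ne c$. If $n$ exceeds an absolute constant, then*

$$\liminf_{K\to\infty}\frac1K\sum_{k<K}(\phi_k-c)^2\ge\frac{R^2}{2048\,n}.$$

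*Proof.* Here $\Lambda=\{-1,1\}$, $G=\delta=0$, $r=b+v$ and $\sigma^2=1-r^2$. Put $N=v^2+b^2/h$ and

$$W=V-\log2-\frac{bv}2=-\frac12\log(1-r^2)-\frac1h\log(1-b^2)-\frac{bv}2.$$

Since $-\log(1-t)\ge t$, we always have $W\ge N/4$. For small $h$, we also have $W\le2N$ whenever $N\le1/16$.

If $N_k\le1/16$, then $\psi$ is the identity at $b_k$ and $b_{k+1}$. By (3.8) and (3.11),

$$\Delta W=\tfrac12hv^2+(1-r^2-2v^2)b^2+O(\varepsilon hN)\ge\tfrac14hN\ge\tfrac18hW.$$

If $N_k>1/16$, then $N_{k+1}\ge1/64$. Indeed, when $|b_k|\le\sqrt h$, the vector $(v,b/\sqrt h)$ moves by $O(\sqrt h)$, by (3.10). Otherwise, $|b_{k+1}|\ge\sqrt h/2$.

It follows that $W_{k+1}\ge\min\{(1+h/8)W_k,\,1/256\}$. Since $W_0>0$, we eventually have $W_k\ge1/256$, and hence $b_k^2+hv_k^2\ge h/512$. Summing (3.11) gives

$$\sum_{k<K}hv_k^2\le3\sum_{k<K}b_k^2+O(1).$$

The last two estimates prove the claim. ∎

Normality cannot be removed from Theorem 3.6 or Theorem 3.9(i). The mechanism below resembles resonance capture in spin-orbit dynamics [15]. For even $n$, let

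$$A=cI+J,\qquad J=I_{n/2}\otimes\begin{pmatrix}0&-s\\1/s&0\end{pmatrix},\qquad c>s>3.$$

Then $0<\mu<c-1$ and $L>c+1$, and the eigenvalues are $c\pm i$. Since $J$ is orthogonally similar to $-J$, the choice $t=c$ minimizes both the Frobenius norm and the spectral norm of $A-tI$. It also minimizes the spectral radius.

**Proposition 4.4.** *There is $s>3$ with the following property. For every $c>s$ and all sufficiently large even $n$, the basic scheme satisfies*

$$|\phi_k-c-1/\sqrt3|\le C/n\qquad\text{for all }k$$

*on a nonempty open set of initial data $(x_0,\phi_0)$.*

*Proof.* Put $b_k=\phi_k-c$ and $\Theta(b)=\pi+2\arctan b$. Since $J^2=-I$, we have $J-bI=\sqrt{1+b^2}\exp(\Theta(b)J/2)$. The function $\|\exp(tJ/2)g_0\|^2$ is proportional to $1+\varrho\cos(\alpha_0+t)$ for some $\varrho\in[0,1)$ and some phase $\alpha_0$. Its logarithmic derivative is the Rayleigh quotient of $J$. Hence the iteration reduces to

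$$\alpha_{k+1}=\alpha_k+\Theta(b_k),\qquad b_{k+1}=(1-\tau)b_k+\tau f(\alpha_k),\qquad f(\alpha)=\frac d{d\alpha}\log(1+\varrho\cos\alpha).\tag{4.1}$$

At $b_*=1/\sqrt3$, we have $\Theta=4\pi/3$ and $\Theta'=3/2$. The identity

$$\prod_{j=0}^2\big(1+\varrho\cos(\alpha+4\pi j/3)\big)=1-\tfrac34\varrho^2+\tfrac14\varrho^3\cos3\alpha$$

gives

$$\bar f(\alpha):=\frac13\sum_{j=0}^2f(\alpha+4\pi j/3)=-\frac{\kappa\sin3\alpha}{1+\kappa\cos3\alpha},\qquad \kappa=\frac{\varrho^3}{4-3\varrho^2}.$$

The maximum of $\bar f$ is $\kappa/\sqrt{1-\kappa^2}$, which equals $b_*$ at $\kappa=1/2$. Fix $\varrho$ so that $\kappa$ is slightly larger than $1/2$. Then there is $\alpha_*$, close to a maximum point, with $\bar f(\alpha_*)=b_*$ and $d:=-\bar f'(\alpha_*)\in(0,2/3)$. Since $\varrho>4/5$, we can choose $s>3$ with $\varrho=(s^2-1)/(s^2+1)$. This value of $\varrho$ is attained by a coordinate vector $g_0$, and the vectors $\exp(tJ/2)g_0$ attain it with every phase.

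A three-periodic orbit of (4.1) is obtained by solving $\alpha_3-\alpha_0-4\pi=0$ and $(b_3-b_0)/\tau=0$. These equations extend smoothly to $\tau=0$. There they have the solution $(\alpha_*,b_*)$, with Jacobian determinant $27d/2$. By the implicit function theorem, there is a periodic orbit with $b_k=b_*+O(\tau)$.

Let $P$ be the derivative of the third iterate along this orbit. A single step has Jacobian determinant $1-\tau-\tau\Theta'f'$. Therefore,

$$\det P=1-3\tau\big(1-\tfrac32d\big)+O(\tau^2),\qquad \det(P-I)=\tfrac{27}2d\tau+O(\tau^2),\qquad \det(P+I)=4+O(\tau).$$

For small $\tau$, we have $0<\det P<1$ and $\det(P\pm I)>0$. So both eigenvalues of $P$ lie inside the unit circle. The orbit is attracting and persists under small changes of $\varrho$. Since $\varrho$ and $\alpha_0$ depend continuously on $g_0$ where $\varrho>0$, the claim follows. ∎

## 5. Application to nonlinear equations

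Theorem 3.9(i) has a local counterpart for the nonlinear problem (1.1).

**Theorem 5.1.** *Let $E$ be continuously differentiable near a zero $\bar x$. Suppose that the linear problem with $A=E'(\bar x)$ satisfies (R1), (R2) and the conditions of Theorem 3.9(i). Suppose also that $R<c$, and that $\lambda_1$, $\lambda_2$ and their conjugates are the only contact eigenvalues. Let $u$ and $\phi_0$ be such that (R3) holds with $g_0=Au$. Then, for all sufficiently small $t\ne0$, Algorithm 1 started at $x_0=\bar x+tu$ satisfies*

$$x_k\to\bar x,\qquad \phi_k\to\omega c,\qquad \frac{\|E(x_{k+1})\|}{\|E(x_k)\|}\to\frac Rc.$$

*Proof.* Define $p_k$ from $E(x_k)$ and the invariant subspaces of $A$. We have $g_{k+1}=g_k+As_k+o(\|s_k\|)$ as $x_k\to\bar x$. Hence the relations (3.1) hold up to errors that tend to zero as $x_k\to\bar x$. This is uniform on compact sets of states with $S>0$ and $\phi>0$.

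By Theorem 3.9(i) and Lemma 3.7, the linear orbit converges to the fixed point $(p^*,0)$, where $p^*$ places the weights $w_1,w_2$ on $\zeta_1,\zeta_2$. At this point, $D\mathcal T$ is block triangular. Its eigenvalues are the numbers $|\zeta|^2<1$ for the other points of $\Lambda$, together with the eigenvalues of $M(\chi)$ if $\chi>0$, or $1-\tau$ if $\chi=0$. For $0<2\chi<\omega$, we have $0<\det M(\chi)<1$ and $\det(M(\chi)\pm I)>0$. Thus all eigenvalues lie inside the unit circle.

In a suitable norm, $\mathcal T$ is therefore a contraction on a ball $\mathcal B$ about $(p^*,0)$. Since $R<c$, we may shrink $\mathcal B$ so that the residual ratio in (3.1) is at most some $\theta<1$ on it. The linear orbit enters the interior of $\mathcal B$ at some step $K$. For small $t$, the nonlinear orbit does so too, and $x_K\to\bar x$ as $t\to0$.

While $x_k$ stays in a sufficiently small neighbourhood of $\bar x$, the state remains in $\mathcal B$ and $\|g_{k+1}\|\le\frac{1+\theta}2\|g_k\|$. The steps after $K$ then have total length at most $C'\|g_K\|$. By induction, $x_k$ stays in that neighbourhood when $t$ is small. Hence $x_k$ converges to a zero of $E$, which is $\bar x$ because $A$ is nonsingular. The errors in (3.1) then tend to zero, so $(p_k,b_k)\to(p^*,0)$. This gives the remaining two limits. ∎

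## 6. Conclusions, limitations, and future work

The parameter (2.1) is built from Frobenius-norm projections. Nevertheless, for normal systems under Assumption 3.1, its long-run value is governed by the spectral-norm problem (2.2), and multiplicities of eigenvalues do not affect that value. For large $n$, the sign of $c-R$ decides whether the iterates converge, and the sign of $\omega-2\chi$ decides whether the parameter converges from almost every start.

**Limitations and outlook:** The results concern the unit-step iteration and do not cover the line search and projection used in [2]. The absolute constants have not been optimized, and the dimensions required by the proofs are large. The borderline cases $2\chi=\omega$ and $R=c$ remain open. Condition (R2) keeps the reciprocal step-length away from the real contact eigenvalues, and we do not know whether it can be removed for almost every start. It would also be useful to determine which non-normal matrices are free of the locking in Proposition 4.4.

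## References

1. J. Barzilai, J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.*, **8** (1988), 141–148.
2. M. Abdullahi, A. S. Halilu, M. A. Saleh, A. Z. Almaymuni, S. Y. M. Siamakani, T. A. Tunde, et al., Accelerated double step-length method for solving monotone nonlinear equations with convex-constraint and application, *AIMS Math.*, **11** (2026), 10908–10935.
3. H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.*, **11** (1959), 1–16.
4. Y. H. Dai, X. Q. Yang, A new gradient method with an optimal stepsize property, *Comput. Optim. Appl.*, **33** (2006), 73–88.
5. Y. Wang, L. Ballotta, R. Carli, X. Cao, L. Schenato, Pursuing optimal stepsize in adaptive gradient-based quadratic optimization, 2026, arXiv:2608.03546.
6. M. Raydan, On the Barzilai and Borwein choice of steplength for the gradient method, *IMA J. Numer. Anal.*, **13** (1993), 321–326.
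7. Y. H. Dai, L. Z. Liao, R-linear convergence of the Barzilai and Borwein gradient method, *IMA J. Numer. Anal.*, **22** (2002), 1–10.
8. D. Li, X. Jiang, M. Hong, Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, 2026, arXiv:2607.21579.
9. S. Yang, Y. X. Yuan, The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb R^d$ and Hilbert spaces, 2026, arXiv:2608.07839.
10. S. Yang, Y. X. Yuan, Lyapunov functions and R-linear convergence for quadratic Barzilai-Borwein dynamics, 2026, arXiv:2609.12084.
11. Y. C. Chu, W. Gao, Y. Ye, M. Udell, Provable and practical online learning rate adaptation with hypergradient descent, 2025, arXiv:2502.11229.
12. Y. H. Dai, L. Z. Liao, D. Li, An analysis of the Barzilai and Borwein gradient method for unsymmetric linear equations, In: *Optimization and control with applications*, New York: Springer, 2005.
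13. J. Hofbauer, K. Sigmund, *Evolutionary games and population dynamics*, Cambridge: Cambridge University Press, 1998.
14. M. W. Hirsch, C. C. Pugh, M. Shub, *Invariant manifolds*, Lecture Notes in Mathematics 583, Berlin: Springer, 1977.
15. P. Goldreich, S. Peale, Spin-orbit coupling in the solar system, *Astron. J.*, **71** (1966), 425–438.
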